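\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Learning-Based Coloring With Sensing Restrictions:\\ The Worst-Case Exponent for a Fixed Palette\\ of Three or More Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time that Communication-Free Learning needs to color a $D$-colorable graph on $N$ vertices when a conflict may be sensed at only one of its ends. If every edge is sensed at one end at least and the sensing graph is strongly connected, Checco and Leith bound this time by $N^3\exp(N^4\log\gamma^{-1})\log\epsilon^{-1}$, where $\gamma$ is the exploration probability and $\epsilon$ the failure probability. Under the same assumptions we replace $N^4$ by $O(N^2+\min(D,N)g^2)$, where $g$ is the length of a shortest cycle of the sensing graph. This is $O(N^2)$ whenever the palette is bounded or two vertices sense each other. For every fixed $D\ge3$ and all fixed algorithm parameters we prove a matching lower bound, so the worst-case time is then $\exp(\Theta(N^2))$, compared with $\exp(O(N))$ under perfect sensing. For two colors we replace $N^4$ by $O(N\log N)$.
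\end{abstract}

\section{Introduction}

Wireless devices that choose channels or time slots are solving a graph coloring problem, often with no means of exchanging messages. Communication-Free Learning (CFL)~\cite{CL07,DBL} is designed for this situation. A device keeps its color while it senses no conflict, and otherwise draws a color at random, each with probability at least some $\gamma>0$. When hidden terminals are present, a conflict may be noticed by only one of the two devices involved. A directed \emph{sensing graph} records which device notices which.

Checco and Leith~\cite{CL13} proved that CFL still finds a proper coloring, if one exists, provided that every edge is sensed at one end at least and the sensing graph is strongly connected. Their main theorem states that, with probability greater than $1-\epsilon$, the number of iterations on $N$ vertices is less than
\begin{equation}\label{eq:old}
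N^3\exp(N^4\log\gamma^{-1})\log\epsilon^{-1}.
\end{equation}
With perfect sensing the corresponding exponent is $2N$~\cite{DBL}. It is natural to ask how much of the gap between $2N$ and $N^4$ is caused by the sensing restrictions and how much by the analysis.

We answer this question for a fixed palette of $D\ge3$ colors and fixed algorithm parameters: the worst-case exponent has order $N^2$. Under the assumptions of~\cite{CL13} we prove three results.
\begin{itemize}
\item The exponent $N^4$ in~\eqref{eq:old} can be replaced by $O(N^2+\min(D,N)g^2)$, where $g$ is the length of a shortest directed cycle of the sensing graph and the implied constant is absolute (Theorem~\ref{thm:upper}).
\item For fixed $D\ge3$ and fixed parameters there are instances on which CFL, from its usual random start, needs $\exp(\Omega(N^2))$ iterations with high probability (Theorem~\ref{thm:lower}). Sensing restrictions can thus make CFL much slower than exhaustive search.
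\item For $D=2$ the exponent is at most $N(\log_2N+3)$ (Theorem~\ref{thm:two}), so the lower bound does need three colors.
\end{itemize}

\section{Related Work}

CFL originates in the work of Clifford and Leith~\cite{CL07}. Under perfect sensing, Duffy, Bordenave and Leith~\cite{DBL} obtain the exponent $N(N+1)/2$ for general constraint satisfaction problems and $2N$ for coloring. The closest work to ours is~\cite{CL13}. We know of no earlier improvement of~\eqref{eq:old} under its assumptions, and of no earlier superexponential lower bound in that setting.

Much faster convergence is possible when the number of colors exceeds the maximum degree. Polynomial bounds for related algorithms are given in~\cite{CL17,CdS,Ber} for symmetric sensing. Bernard et al.~\cite{BDGT} give such bounds for directed networks in which a vertex can read the colors of its predecessors. Here we assume only that a proper coloring exists.

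Our proofs use several existing ideas. Bounding the probability of one favorable sequence of choices is the method of~\cite{DBL,CL13}, and Lemma~\ref{lem:settle} adapts the coloring bound of~\cite{DBL}. Rotating colors around a directed cycle is the key step of~\cite{CL13}. We describe such steps as pebble motion~\cite{KMS}; rotations and ears are used for pebble motion on directed graphs by Wu and Grumbach~\cite{WG}. Moving an uncolored vertex until it can be colored is familiar from the distributed Brooks theorem~\cite{PS,GHKM}. Encoding logic in a coloring problem is standard in NP-hardness proofs~\cite{GJS}.

\section{Preliminaries}

\subsection{Coloring Problems}

Let $G$ be an undirected graph with vertex set $V$, where $|V|=N\ge2$. An \emph{assignment} $\vec x$ gives each vertex $i$ a color $x_i\in\{1,\dots,D\}$. It is a \emph{proper coloring} if adjacent vertices have different colors. The problem is \emph{satisfiable} if $D$ is at least the chromatic number $\chi(G)$.

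\subsection{Sensing Restrictions}

The sensing graph $G'$ is a directed graph on $V$ whose arcs join vertices adjacent in $G$. An arc $j\to i$ means that $i$ senses a conflict with $j$. Vertex $i$ is \emph{unsatisfied} if $x_j=x_i$ for some $j\to i$, and \emph{satisfied} otherwise. The conditions of~\cite{CL13} are:
\begin{description}
\item[(A)] every edge of $G$ carries an arc of $G'$ in at least one direction;
\item[(B)] $G'$ is strongly connected.
\end{description}
Under (A), an assignment is proper exactly when all vertices are satisfied. The word \emph{neighbor} refers to $G$, while \emph{in-neighbor} and \emph{out-neighbor} refer to $G'$.

\begin{definition}[Sensing Girth]
The sensing girth $g$ is the length of a shortest directed cycle of $G'$. Thus $2\le g\le N$, and $g=2$ if some two vertices sense each other.
\end{definition}

\section{Solving Coloring Problems With Sensing Restrictions}

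\subsection{Algorithm}

CFL has parameters $a,b\in(0,1]$. Each vertex $i$ holds a distribution $(p_{i,j})_{j\le D}$, initially uniform, from which it draws its color at every iteration. If $i$ is satisfied, the distribution becomes the point mass at $x_i$. Otherwise
\[
p_{i,j}\leftarrow(1-b)p_{i,j}+\frac{1}{D-1+a/b}\times
\begin{cases}a&\text{if }j=x_i,\\ b&\text{if }j\ne x_i.\end{cases}
\]
Put $\gamma=\min(a,b)/(D-1+a/b)$. Apart from the uniform distribution of $\vec x(0)$, we use only the following property, so our results hold for any rule that has it.
\begin{description}
\item[(P)] Given the past, the vertices choose their next colors independently. A satisfied vertex keeps its color. An unsatisfied vertex chooses each color with probability at least $\gamma$.
\end{description}
Let $\tau$ be the first time $t\ge0$ at which $\vec x(t)$ is a proper coloring.

\subsection{Convergence Analysis}

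Our main result is the following.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Consider a satisfiable coloring problem fulfilling (A) and (B), and let
\[
K=C\bigl(N^2+\min(D,N)\,g^2\bigr).
\]
For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\tau\le K\left\lceil\exp(K\log\gamma^{-1})\log\epsilon^{-1}\right\rceil .
\]
Moreover $\mathbb E\tau\le K\gamma^{-K}$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Thus $K=O(N^2)$ if $D$ is bounded or if $g=O(\sqrt N)$, and $K=O(N^3)$ always. The argument of~\cite{CL13} corrects one vertex at a time and undoes all the side effects of each correction. We instead first try to eliminate the unsatisfied vertices. If this fails, we find a vertex at which their number can be increased geometrically. Once there are $g-1$ of them, all vertices can be made unsatisfied together, and a proper coloring is then one step away.

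\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $D\ge3$ and $a,b\in(0,1]$. There is $c>0$ such that for every sufficiently large $N$ some coloring problem on $N$ vertices, with $\chi(G)=D$ and $g=2$, fulfills (A) and (B) and has
\[
\mathbb P\bigl(\tau\le e^{cN^2}\bigr)\le e^{-cN}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The instance contains two long directed paths, and in a proper coloring the final stretch of each path uses only two colors. To remove a third color, $\Omega(N)$ conflicts must travel down the path, and each survives the journey with probability $e^{-\Omega(N)}$. The rest of the graph stops feeding conflicts into whichever path is further from its goal. That path can therefore make progress only through rare accidents, and many of these must occur before their effect is undone.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

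\begin{corollary}
Fix $D\ge3$ and $a,b\in(0,1]$. The largest value of $\mathbb E\tau$ over satisfiable problems on $N$ vertices fulfilling (A) and (B) is $\exp(\Theta(N^2))$.
\end{corollary}

With perfect sensing the same graphs are colored in expected time $\exp(O(N))$, by the bound $N\exp(2N\log\gamma^{-1})\log\epsilon^{-1}$ of~\cite[Theorem 1]{DBL}.

\subsection{Two Colors}

\begin{theorem}\label{thm:two}
Consider a satisfiable coloring problem with $D=2$ fulfilling (A) and (B). For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\tau\le2N\left\lceil\exp\bigl(N(\log_2N+3)\log\gamma^{-1}\bigr)\log\epsilon^{-1}\right\rceil .
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Conclusions}

Under (A) and (B), with fixed parameters and a fixed palette of at least three colors, the worst-case convergence time of CFL is $\exp(\Theta(N^2))$. Sensing restrictions therefore do slow the algorithm in the worst case, though by much less than~\eqref{eq:old} allows. The slow instances are specially constructed and say nothing about typical wireless networks.

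Some cases remain open. We have no matching lower bound when $\min(D,N)g^2$ is much larger than $N^2$, or when $D=2$. Theorem~\ref{thm:lower} also does not cover parameters that vary with $N$.

\section*{Appendix: Proofs}

\subsection*{Upper Bound}

A \emph{step} from $\vec x$ is any change of the colors of its unsatisfied vertices. Its \emph{cost} is the number of unsatisfied vertices of $\vec x$, which is at most $N$. By (P), the algorithm follows a given sequence of steps of total cost $K$ with probability at least $\gamma^K$. We construct a cheap sequence that ends in a proper coloring.

We designate some of the unsatisfied vertices as \emph{holes} and ignore their colors. Any unsatisfied vertex may be declared a hole at any time. Every other vertex holds a \emph{pebble} of its color. We use three operations.
\begin{description}
\item[Fill.] A hole receives a pebble of any color.
\item[Pull] along a path $q_1\to\dots\to q_k\to w$, where the $q_i$ are holes and $w$ holds a pebble. The pebble goes to $q_1$ and $w$ becomes a hole. If $k=1$ we say that the hole \emph{slides} to $w$.
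\item[Absorb] along a path $u\to q\to w$, where $q$ is a hole and $u,w$ hold pebbles of the same color. Vertex $w$ becomes a hole, so one hole is gained.
\end{description}

\begin{lemma}\label{lem:ops}
Any nonempty set of vertex-disjoint operations can be carried out in one step, leaving all other holes and pebbles in place.
\end{lemma}
\begin{proof}
Vertices holding pebbles keep their colors. A filled hole takes the prescribed color. The holes on the path of a pull or absorption take the color of $w$, after which $q_2,\dots,q_k,w$, respectively $q,w$, are unsatisfied. By (B), the remaining holes can be ordered so that each has an in-neighbor whose new color is already decided. Each copies that color and so remains unsatisfied.
\end{proof}

Given a nonempty set $S\subseteq V$, choose for each vertex outside $S$ a \emph{parent}, namely an out-neighbor closer to $S$. Following parents until $S$ is reached gives the \emph{route} of the vertex. A hole outside $S$ is \emph{docked} if all vertices of its route outside $S$ are holes.

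\begin{lemma}\label{lem:dock}
All holes outside $S$ can be docked within $3N$ steps, using only slides outside $S$.
\end{lemma}
\begin{proof}
Number these holes by nondecreasing distance to $S$. Hole $i$ starts at step $2i$ and slides to its parent at every step. It stops for good when the parent is a hole or lies in $S$. While holes $i<j$ are both moving, $j$ is at least two further from $S$ than $i$, so the slides are disjoint. A hole that has not started is at least as far from $S$ as any hole that has. Hence a hole can be blocked only by one that has stopped, and by induction every stopped hole is docked.
\end{proof}

\begin{lemma}\label{lem:finish}
If there are at least $g-1$ holes, a proper coloring can be reached in $O(N)$ steps.
\end{lemma}
\begin{proof}
Let $Z$ be a directed cycle of length $g$, and dock the holes with $S=Z$. While $Z$ holds two or more pebbles, some hole lies outside $Z$. Take one furthest from $Z$, follow its route and then $Z$ until the first pebble, and pull. The other holes outside $Z$ stay docked. When at most one pebble remains on $Z$, a single step makes $Z$ monochromatic.

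Suppose a set $Y$ is monochromatic and each of its vertices has an in-neighbor in $Y$. Then all of $Y$ is unsatisfied. If $Y\ne V$, let all of $Y$ take the color of an out-neighbor $w\notin Y$, which keeps its color. The set $Y\cup\{w\}$ then has the same two properties. Starting from $Z$ we reach $Y=V$, and one more step gives a proper coloring.
\end{proof}

This settles the case $g=2$. In Lemmas~\ref{lem:rich}--\ref{lem:one} we assume $g\ge3$, so the in-neighbors and out-neighbors of a vertex are disjoint.

\begin{definition}
For a hole $v$, let $\kappa(v)$ be the sum of its out-degree, the number of holes among its in-neighbors, and the number of distinct colors of the pebbles on its in-neighbors. The hole is \emph{free} if some color is on no neighboring pebble, \emph{rich} if $\kappa(v)>D$, and \emph{tight} if it is neither.
\end{definition}

At most $\kappa(v)$ colors appear on the pebbles neighboring $v$, and for a tight hole equality holds. So a tight hole is adjacent to no other hole, and the color of each of its out-neighbors appears on no other neighbor. In particular, if the pebbles are properly colored, they remain so when a tight hole slides.

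\begin{lemma}\label{lem:rich}
If there is a rich hole, then $g-1$ holes can be obtained at cost $O(N^2+\min(D,N)g^2)$.
\end{lemma}
\begin{proof}
Let $v$ be rich and let $I$ be its set of in-neighbors. Let $R$ consist of its out-neighbors, or of $D+1$ of them if there are more. Whenever $v$ is a rich hole and $I\cup R$ contains no hole, the pigeonhole principle gives $w\in R$ whose color
\begin{enumerate}
\item[(i)] appears on $I$, or
\item[(ii)] does not appear on $I$ but appears on another $w'\in R$.
\end{enumerate}

We first obtain two holes while keeping a rich hole at $v$. Suppose $v$ is the only hole. In case (i), absorb $w$ through $v$. In case (ii), fill $v$ with the color of $w$ and declare $w,w'$ holes. Slide one of them that is nearest to $v$ along a shortest path to $v$. This path meets $I$ only in its penultimate vertex, which ends up with the pebble from $v$. The color of that pebble is new to $I$, so $\kappa(v)$ has not decreased. The cost is $O(N^2)$.

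We now proceed in phases, with routes leading to $S=I\cup\{v\}$. A phase begins by declaring all unsatisfied vertices holes, say $m\ge2$ of them. It is stopped as soon as at least $\min(3m/2,g-1)$ vertices are unsatisfied. Vertex $v$ stays a hole throughout. It also stays rich, because turning a pebble of $I$ into a hole cannot decrease $\kappa(v)$, and we only put a pebble on $I$ when its color is new to $I$.

The route of any $w\in R$ ends in $I$ and forms a cycle with $v$, so it has at least $g-2$ vertices outside $S$. If $w$ were a docked hole, these vertices and $v$ would give $g-1$ holes. Hence, \emph{while the phase lasts, no hole in $R$ is docked}. We can therefore \emph{clear} a hole in $R$ as follows: pull to it the first pebble on its route, and if that pebble came from $R$, repeat at the vertex it left. This takes at most $|R|$ steps and moves one hole out of $R$. It does not affect $S$, and docked holes stay docked.

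A phase has three parts.
\begin{enumerate}
\item Clear all holes in $R$. Then, while some $u\in I$ is a hole, take any $w\in R$. If its color is on a pebble of $I$, absorb $w$ through $v$, and otherwise pull along $u\to v\to w$. In either case clear $w$. Each alternative occurs at most $m$ times in the phase.
\item Dock all holes outside $S$. Now $I\cup R$ contains no hole, and at least $m-1$ holes are docked.
\item Repeat the following $m-1$ times. In case (i), absorb $w$ and clear it. In case (ii), take a docked hole furthest from $S$ and pull to it the pebble at the end $u\in I$ of its route. Then pull along $u\to v\to w$, absorb along $u\to v\to w'$, and clear $w$ and $w'$.
\end{enumerate}
Each repetition in part 3 gains a hole, uses up at most one docked hole, and leaves no hole in $I\cup R$. Completing part 3 would give at least $2m-1\ge3m/2$ holes, so the phase is stopped by then.

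A phase thus has $O(N+m|R|)$ steps, each of cost less than $3m/2$. From phase to phase $m$ grows by a factor of at least $3/2$ until it reaches $g-1$. The phases therefore cost $O(Ng+|R|g^2)$ in total, and $|R|\le\min(D+1,N)$.
\end{proof}

\begin{lemma}\label{lem:merge}
From any assignment, $O(N)$ steps suffice to reach a proper coloring, or a rich hole, or a single hole with properly colored pebbles.
\end{lemma}
\begin{proof}
Declare all unsatisfied vertices holes. By (A) the pebbles are properly colored. Fix a vertex $r$, take $S=\{r\}$, and repeat the following round.

First go through the holes in order of decreasing distance to $r$. If a hole is free at its turn, fill it with a color missing from its neighbors. Otherwise, if it is rich, stop. All the fills decided in this pass are made in one step. A hole that is tight at its turn has no adjacent hole, so it stays tight during the pass.

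Next, for each vertex that is the parent of a hole, slide one such hole to it. The holes are tight and pairwise nonadjacent, so these slides are disjoint and keep the pebbles properly colored.

A hole other than $r$ that did not slide now has a hole at its parent, whose turn in the next round comes later. It is therefore not tight at its own turn. So the largest distance to $r$ of a hole left after the first pass decreases from round to round until it is zero. After $N$ rounds only $r$ can be a hole.
\end{proof}

\begin{lemma}\label{lem:one}
If there is a single hole and the pebbles are properly colored, the hole can be made free or rich at cost at most $5N^2$, with the pebbles still properly colored.
\end{lemma}
\begin{proof}
While the hole is tight, it is the only unsatisfied vertex: its actual color is that of an in-neighbor, and hence that of no out-neighbor. Each slide therefore costs one and keeps the pebbles properly colored. Suppose, for a contradiction, that the hole is tight after every sequence of at most $5N^2$ slides. Each deduction below starts afresh from the given position and uses no more slides than this. By (B), the hole can be brought to any vertex.

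Suppose the hole lies on a directed cycle $Z$, and let $X$ be the set of colors of the pebbles on $Z$. One lap of the hole shifts these pebbles cyclically, so within $|Z|^2$ slides every pebble visits every vertex of $Z$. The pebbles stay properly colored and the hole always sees all colors. Hence:
\begin{quote}
$(*)$ For each vertex of $Z$, the colors on its neighbors outside $Z$ are exactly those not in $X$, and it has at least $|X|$ neighbors on $Z$.
\end{quote}

Let $B$ be an end block of $G$, or $G$ itself if there is no cut vertex. Some $p\in B$ has all its neighbors in $B$. Every edge lies on a directed cycle of length at least three, so $B$ is 2-connected. A simple path between vertices of a block stays in the block, so $B$ is strongly connected in $G'$.

Suppose first that every directed cycle in $B$ spans $B$. A chord would give a shorter directed cycle, so $B$ is a chordless cycle and $p$ has degree two. Tightness at $p$ forces $D=2$, so $B$ is an even cycle. But then, with the hole at $p$, its two neighbors have the same color and the hole is free.

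Otherwise let $Z$ be a longest directed cycle in $B$ that does not span $B$. We claim that $B$ contains an \emph{ear}, that is, a path
\[
v\to e_1\to\dots\to e_r\to z,\qquad r\ge1,\quad v,z\in Z,\quad v\ne z,\quad e_i\notin Z.
\]
For $u\in Z$, let $Y_u$ be the set of vertices of $B\setminus Z$ reachable from $u$ without meeting $Z$ again. These sets cover $B\setminus Z$. If there is no ear, a path from $Y_u$ can first return to $Z$ only at $u$. The sets $Y_u$ are then disjoint, and $u$ is the only vertex of $B\setminus Y_u$ adjacent to $Y_u$. Some $Y_u$ is nonempty, which contradicts 2-connectivity.

Bring the hole to $v$, and let $X$ be the set of pebble colors on $Z$ at this moment. A \emph{detour} slides the hole along the ear and then along $Z$ back to $v$. It moves the pebble of $e_1$ onto $Z$, that of each $e_{i+1}$ to $e_i$, and that of $z$ to $e_r$. We make three deductions.

\emph{$Z$ is a clique.} By laps, any pebble of $Z$ can be placed at $z$. After a detour it is outside $Z$ and adjacent to $z$, so by $(*)$ no pebble left on $Z$ has its color. Thus $|X|=|Z|-1$, and $(*)$ gives the claim.

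\emph{No $e_j$ has a color in $X$.} Suppose $e_j$ has the color of a pebble on $Z$. Make $j-1$ detours, preceding a detour by one lap whenever that pebble is at $z$. Since $|Z|\ge3$, this keeps the pebble on $Z$. Its color is now also on $e_1$, contrary to $(*)$.

\emph{$e_r$ is adjacent to all of $Z$.} Let $c\in X$ be the color of $z$, and make one detour. Then $c$ is no longer on $Z$. By $(*)$, every vertex of $Z$ now has an outside neighbor of color $c$, and had none before. By the previous deduction, the only vertex outside $Z$ that has acquired color $c$ is $e_r$.

If $e_r$ has an in-neighbor on $Z$, then, as it also has an out-neighbor there, it can be inserted between two consecutive vertices of $Z$. The longer cycle must span $B$. So $B$ is a clique, $|B|\le D$, and a hole at $p$ is free, a contradiction. If $e_r$ has no in-neighbor on $Z$, then $r\ge2$ and $e_r$ has an arc to every vertex of $Z$. Replacing the successor of $v$ on $Z$ by $e_1,\dots,e_r$ gives a longer cycle that does not span $B$, again a contradiction.
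\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from any assignment that is not proper. If $g=2$, declare an unsatisfied vertex a hole and apply Lemma~\ref{lem:finish}. If $g\ge3$, Lemmas~\ref{lem:merge} and~\ref{lem:one} lead at cost $O(N^2)$ to a proper coloring, to a single free hole with properly colored pebbles, or to a rich hole. In the second case one fill finishes. In the third case apply Lemmas~\ref{lem:rich} and~\ref{lem:finish}.

For a suitable integer $C$ the total cost is at most $K$. Every step before a proper coloring costs at least one, so there are at most $K$ steps. Hence, whatever the past, the algorithm reaches a proper coloring within the next $K$ iterations with probability at least $\gamma^K$. Thus $\mathbb P(\tau>jK)\le(1-\gamma^K)^j$ for all $j\ge0$, which gives both bounds.
\end{proof}

\subsection*{Lower Bound}

Here implied constants may depend on $D$ and $\gamma$, and $n$ is large. The instance has two \emph{lines}, numbered $\ell=1,2$, and two \emph{controllers} $H_1,H_2$. Line $\ell$ is a directed path $q_1\to\dots\to q_{L+n}$, where $L=O(n)$ is chosen below. The only arc entering it is $q_0\to q_1$, for an arbitrary vertex $q_0$ of $H_\ell$.

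The last $n$ vertices of a line form its \emph{register} and are called \emph{cells} $1,\dots,n$. The \emph{score} $s_\ell$ is the largest $i$ such that cells $i,\dots,n$ of line $\ell$ carry at least three colors, or $0$ if there is no such $i$. Line 1 is \emph{leading} if $s_1>s_2$, and line 2 is leading otherwise.

All edges within a controller are sensed at both ends. The remaining edges join cells to controllers and are sensed only by the controller vertex.

\begin{lemma}\label{lem:gadget}
The controllers can be chosen connected and with $O(n)$ vertices, each containing a $D$-clique and receiving arcs from the last cell of both registers, so that the following holds. A proper coloring of the two registers extends properly to $H_\ell$ if and only if line $\ell$ is leading or $s_1=s_2=0$.
\end{lemma}
\begin{proof}
Begin with a $D$-clique and name the colors after its vertices. The required condition does not depend on the names. By joining a new vertex to part of the clique we can restrict it to any nonempty list of colors.

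Let $k\ge2$ and let $c_0,\dots,c_k$ be colors, any three consecutive ones distinct. Join two vertices $u,z$ through a path of $k$ new vertices with lists $\{c_0,c_1\},\dots,\{c_{k-1},c_k\}$. If $x_u=c_0$, the path is forced to take $c_1,\dots,c_k$, which is possible exactly when $x_z\ne c_k$. If $x_u\ne c_0$, its first $k-1$ vertices can take $c_0,\dots,c_{k-2}$, which leaves the last vertex a color different from $x_z$. So the path excludes precisely the pair $(x_u,x_z)=(c_0,c_k)$. Since $D\ge3$, any pair can be excluded with $k=2$ or $k=3$.

To exclude a triple of values $(c_1,c_2,c_3)$ on $(u_1,u_2,u_3)$, add a vertex $z$ with list $\{1,2,3\}$ and exclude $(x_{u_j},x_z)=(c_j,j)$ for each $j$. Hence $O(1)$ new vertices enforce any relation on three vertices.

In a properly colored register, the score is the largest $i$ for which cells $i$ and $i+2$ differ, or $0$ if there is none. The required condition is computed from the $2(n-2)$ bits recording these differences by a circuit with $O(n)$ two-input gates. Add a vertex with list $\{1,2\}$ for each bit and each gate, enforce the relations defining them, and restrict the output vertex to the value true.
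\end{proof}

The instance fulfills (A) and (B) and has $g=2$. To color it properly, alternate two colors on each register, extend to the controllers, and color the rest of each line greedily. So $\chi(G)=D$. Only one line is leading, so \emph{every proper coloring has $s_1=s_2=0$}. Let $h=O(n)$, with $h\ge n$, bound the size of each controller.

\begin{lemma}\label{lem:settle}
Suppose the register colors extend properly to $H_\ell$. Whatever the past, with probability at least $\gamma^{2h}$, within $2h$ steps either some cell is unsatisfied or all of $H_\ell$ is satisfied.
\end{lemma}
\begin{proof}
Fix an extension $\vec y$. As long as all cells are satisfied, let each unsatisfied $v\in H_\ell$ choose $y_v$. After $v$ first does so, any in-neighbor $u$ of color $y_v$ lies in $H_\ell$, is unsatisfied, and moves to $y_u\ne y_v$ at the next step. So each vertex is unsatisfied at most twice, and at most $2h$ choices are prescribed.
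\end{proof}

We follow conflicts on the lines by keeping one \emph{token} on each unsatisfied line vertex. Consider a token at $q_j$, and let $q_e$ be the first satisfied vertex after it, if there is one. In the next step the token \emph{advances} to $q_{j+1}$ if $q_j,\dots,q_{e-1}$ all take the color of $q_e$. Otherwise it stays if $q_j$ is still unsatisfied, and \emph{dies} if not.

An advancing token lands on an unsatisfied vertex, and any token already there advances too. Conversely, suppose $q_j$ is unsatisfied after the step, and either had no token or had one that advanced. Then $q_{j-1}$ has changed its color to the new color of $q_j$, so for $j\ge2$ a token advances from $q_{j-1}$. For $j=1$ we say that a token is \emph{born}. Thus tokens are born only at $q_1$, and only when $q_0$ changes color. Tokens present at time $0$ are called \emph{initial} and do not count as born.

A born token is \emph{long-lived} if it survives $L$ steps, as it must in order to reach the register. Put $\lambda=\sqrt{1-\gamma}$.

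\begin{lemma}\label{lem:survive}
Given the past, any $k$ tokens all survive the next step with probability at most $\lambda^k$. For any strictly increasing sequence of $W$ stopping times, the probability that at least $k$ long-lived tokens are born at these times is at most $(2W\lambda^L)^k$.
\end{lemma}
\begin{proof}
A token dies if its vertex takes a color different from the new colors of its predecessor and successor on the line. At least $k/2$ of the tokens have positions of the same parity. Condition on the choices of all other vertices. As $D\ge3$, each of these vertices has such a color available, and they take one independently with probability at least $\gamma$.

For the second claim, fix $k$ of the $2W$ pairs formed by a line and one of the stopping times. Let $A_t$ count the steps attempted up to time $t$ by the tokens born at these pairs, counting only the first $L$ steps of each. By the first claim, $\lambda^{-A_t}$ times the indicator that all these steps were survived is a nonnegative supermartingale. It reaches $\lambda^{-kL}$ with probability at most $\lambda^{kL}$. A union bound finishes the proof. The argument is unchanged if some of the stopping times never occur.
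\end{proof}

\begin{lemma}\label{lem:retreat}
Suppose cell $i$ has color $c$ at time $t$, and at most $k<i$ tokens visit its register during $[t,t']$. Then at time $t'$ some cell numbered at least $i-k$ has color $c$.
\end{lemma}
\begin{proof}
Put a marker on cell $i$. At each time, while the marked vertex is unsatisfied, move the marker to its predecessor, which has the same color. The marker comes to rest on a satisfied vertex, which keeps color $c$ in the next step. Each move leaves a token in the register strictly ahead of the marker. Tokens never move backwards, so these tokens are distinct and there are at most $k$ moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
k=\lceil n/10\rceil,\qquad T=\lceil n^4\gamma^{-2h}\rceil,\qquad W=3kT^2,\qquad t^*=e^{n^2/20},
\]
and let $L$ be the least integer with $2W\lambda^L\le e^{-n}$. Since $W=e^{O(n)}$, we have $L=O(n)$, and the instance has $\Theta(n)$ vertices. The proof is unaffected if a line is lengthened before its register, so every large $N$ is obtained with $n=\Theta(N)$.

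Call a time \emph{busy} if it is $0$ or if some register holds a token. Call $t$ \emph{quiet} if no time in $[t-2T,t]$ is busy. An \emph{episode} is a maximal interval of times that are not quiet. The registers change only within episodes.

Every episode but the first begins with a token entering cell 1 of a register whose other cells are satisfied. If this happens in both registers, choose the first. Call the episode a \emph{reset} if in the next $n$ steps cells $1,\dots,n-1$ in turn take the color of their successor, and cell $n$ then takes a color different from the two that cells $n-1,n$ had when the episode began. Each of these cells is unsatisfied at its turn. So, given the past, the episode is a reset with probability at least $\gamma^n$, and this is decided before the episode ends.

With probability $1-e^{-\Omega(n)}$ all of the following hold.
\begin{description}
\item[(E1)] At time $0$ the last $k$ cells of line 1 carry at least three colors, and its last $n+k$ vertices hold at most $2n/5$ tokens. No initial token survives $k$ steps.
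\item[(E2)] No token born by time $t^*$ survives $T$ steps.
\item[(E3)] For $t\le t^*$, if no time in $[t,t+T]$ is busy, then all vertices of the controller of the leading line are satisfied at time $t+T$.
\item[(E4)] For $t\le t^*$, fewer than $k$ long-lived tokens are born at the first $W$ times from $t$ onwards. The same holds for the first $W$ non-quiet times from $t$ onwards.
\item[(E5)] Any $T$ consecutive episodes beginning in $[1,t^*]$ include a reset.
\end{description}
For (E1), the initial colors are uniform and initial tokens occur along a line independently with probability $1/D\le1/3$. Hoeffding's inequality and Lemma~\ref{lem:survive} give failure probability $e^{-\Omega(n)}$. For (E2)--(E5), take a union bound over $O(t^*)$ events. Their respective probabilities are at most
\[
\lambda^T,\qquad(1-\gamma^{2h})^{\lfloor T/2h\rfloor},\qquad e^{-nk},\qquad(1-\gamma^n)^T,
\]
by Lemmas~\ref{lem:settle} and~\ref{lem:survive} and the preceding paragraph. Each is at most $e^{-n^2/10}$.

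Assume (E1)--(E5), and consider episodes ending before $t^*$. Each born token accounts for at most $3T$ non-quiet times, and so do time $0$ and the initial tokens together. Suppose $k$ born tokens visit the registers in one episode. The first $k$ of them arrive within $3kT$ steps of its beginning, and were born at most $T$ steps before its beginning. This contradicts (E4). So \emph{each episode has fewer than $k$ born visitors and contains at most $3kT$ times}.

Let $\psi=\max(s_1,s_2)$. By (E1), at most $2n/5$ initial tokens visit the register of line 1. Applying Lemma~\ref{lem:retreat} to three colors in its last $k$ cells gives $\psi\ge3n/5-2k$ after the first episode. During a reset, three colors appear on cells $n-1,n$ of one register, so $\psi\ge n-k$ afterwards.

Now consider any episode but the first, and let $t$ be the quiet time just before it. By (E3), the controller of the leading line has been satisfied since time $t-T$, so no token has been born on that line since then. By (E1) and (E2), the line holds no token at time $t$. Every token visiting its register during the episode is therefore born during the episode. By Lemma~\ref{lem:retreat}, \emph{the episode lowers $\psi$ by at most the number of long-lived tokens born during it}.

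Take any quiet time up to $t^*$. By (E5), fewer than $T$ episodes have occurred since the last reset, or since the first episode if there has been no reset. They contain at most $W$ times, so by (E4) they lower $\psi$ by less than $k$ in total. Hence $\psi\ge3n/5-3k>0$ at every quiet time up to $t^*$.

A proper coloring is never left, so time $\tau+2T+1$ is quiet and has $\psi=0$. Therefore $\tau>t^*-2T-1=e^{\Omega(N^2)}$.
\end{proof}

\subsection*{Two Colors}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a vertex $r$ and a proper coloring $\vec y$ that agrees with the current color of $r$. Call $v$ \emph{correct} if $x_v=y_v$. If $v$ or one of its in-neighbors is correct, then $v$ is correct after the next step with probability at least $\gamma$. Indeed, with two colors such a vertex is either unsatisfied, or satisfied and already correct.

Take a spanning tree of $G'$ directed away from $r$. We define sets $S_j$, each consisting of $r$ and the vertices whose depth lies in one residue class modulo $2^j$. Let $S_0=V$. To obtain $S_{j+1}$, split the class of $S_j$ into two classes modulo $2^{j+1}$ and keep the one with fewer vertices other than $r$. Then $|S_j|\le1+(N-1)2^{-j}$, so $S_J=\{r\}$ for $J=\lceil\log_2N\rceil$.

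Every vertex of $S_j$ is reached from $S_{j+1}$ by a tree path of length at most $2^j$. Suppose all of $S_{j+1}$ is correct. Move along these paths simultaneously for $2^j$ steps, waiting at their ends, and require the current vertices to be correct. At most $|S_j|$ vertices are involved in each step, so all of $S_j$ becomes correct with probability at least $\gamma^{2^j|S_j|}$. Now
\[
\sum_{j<J}2^j<2N,\qquad\sum_{j<J}2^j|S_j|\le2N+NJ\le N(\log_2N+3).
\]
So, whatever the past, a proper coloring is reached within $2N$ iterations with probability at least $\gamma^{N(\log_2N+3)}$. We conclude as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
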